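# Honest $L^2$-Bands for Covariate-Adjusted Mean Curves: Adaptation to the Covariate Ends at the Sparse-to-Dense Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simultaneous inference for the mean curves $\mu(\cdot,z)$ of $T$ random functions on $[0,1]^d$, each with a covariate and $n$ random sampling points. A band assigns to every $z$ an $L^2$-ball that should contain $\mu(\cdot,z)$. For scalar responses, a band that is honest over a Hölder class cannot shrink faster at smoother regression functions. We show that for functional responses it can, and determine when. We assume sub-Gaussian errors, geometric mixing, design densities bounded above and below, and $n$ at most polynomial in $T$. Over anisotropic Hölder classes we find the smallest attainable radius, up to constants if the guaranteed smoothness along the curve exceeds $d/4$, and up to a logarithmic factor otherwise. For $n\asymp T^\theta$, adaptation to smoothness in the covariate is possible exactly in an explicit region. This region can contain arbitrarily high smoothness. It is nonempty precisely below the sparse-to-dense threshold, which is $\theta=1/5$ for scalar arguments and smoothness two. If the smoothness along the curve exceeds $d/2$, the same threshold decides whether bandwidths can be chosen separately at each covariate value with negligible regret.

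Keywords: functional data, adaptive confidence bands, multiple bandwidth selection, minimax lower bounds, phase transition

## 1 Introduction

Our starting point is the model that Liebl (2016) uses for hourly electricity prices,

$$Y_{it}=\mu(X_{it},Z_t)+P_t^c(X_{it},Z_t)+\epsilon_{it},\qquad i\le n,\quad t\le T. \tag{1}$$

Here $X_{it}$ is the demand in hour $i$ of day $t$, $Z_t$ is that day's temperature, and $P_t^c$ is a centered random function. The object of interest is the mean price curve $\mu_z=\mu(\cdot,z)$ at each temperature.

Liebl shows that the variance of a local linear estimator has two components, one from the individual measurements and one from the random functions. For $n\asymp T^\theta$ they exchange dominance at $\theta=1/5$. His application also needs data-driven bandwidths and confidence statements, which he obtains from polynomial pilot fits and Bonferroni bands. Both tasks depend on the bias, and hence on the unknown smoothness of $\mu$. We ask how well any method can perform them.

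For scalar responses the answer is negative. Choosing a bandwidth at a point has a logarithmic cost (Lepski, 1990). Confidence intervals and bands that are *honest*, meaning uniformly valid over a smoothness class, cannot shrink faster on smoother subclasses (Low, 1997). Adaptive bands are therefore usually obtained by excluding functions, for instance through self-similarity conditions (Giné and Nickl, 2010; Hoffmann and Nickl, 2011).

We find that this obstruction belongs to the second variance component, and is partly lifted while the first one dominates. Let $X_{it}\in[0,1]^d$ and $Z_t\in[0,1]^p$. Consider bands that cover all curves $\mu_z$ simultaneously in the $L^2(dx)$ norm, and that are honest for smoothness $\alpha_0$ in $x$ and $\beta_0$ in $z$. Let the true smoothness be $\alpha\ge\alpha_0$ and $\beta>\beta_0$. Under the design, mixing and sub-Gaussian assumptions of Section 2.1, such a band can attain the rate that is optimal for known $(\alpha,\beta)$ **if and only if**

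$$\frac d\alpha+\frac p\beta\;>\;\frac p{\beta_0}+\max\Big\{\frac d{2\alpha_0},\ \theta\Big(2+\frac p{\beta_0}\Big)\Big\}. \tag{2}$$

No function is excluded from the honesty class. The design densities and the within-function covariance are unknown and need not be continuous. For $\alpha_0>d/2$ we also determine the order of the regret of local bandwidth selection.

Covariate-adjusted functional data are studied by Jiang and Wang (2010) and Liebl (2016, 2019), and clustered data with cluster-level regressors by Shimizu (2024). These papers treat given smoothers under given smoothness. Cai and Yuan (2011) and Zhang and Wang (2016) describe the sparse-to-dense transition without covariates. Patilea and Saidi (2026) obtain optimal rates and tests for completely observed profiles at random visit times. We are not aware of earlier results on the existence of honest adaptive bands in model (1).

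The closest methodological work concerns global $L^2$-balls for independent observations, which can adapt over a factor of two in smoothness (Cai and Low, 2006; Robins and van der Vaart, 2006; see also Hoffmann and Lepski, 2002). Aronow and Lopatto (2026) achieve this in binary regression without smoothness of the design. We borrow from this literature the idea of estimating the loss on a separate sample. In estimation, Cai and Low (2005) show that averaging the loss can remove the cost of pointwise adaptation, and Bertin et al. (2016) use an $L^2$ loss at a fixed covariate value for conditional densities. Our bandwidth selector is a form of double smoothing (Härdle et al., 1992), and our lower bounds use Ingster's mixtures (Ingster and Suslina, 2003). What is new is the optimal radius under a supremum over the covariate, its dependence on $n$, and the frontier (2).

Section 2 gives the assumptions and procedures, and Section 3 the main results. Section 4 treats the comparison of two periods, and Section 5 concludes. The proofs follow the references.

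## 2 Model and assumptions

Write $e_{it}=P_t^c(X_{it},Z_t)+\epsilon_{it}$, $e_t=(e_{1t},\dots,e_{nt})^\top$ and $\ell=\log T$. The norm and inner product of $L^2([0,1]^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $0<u\le1$, let $[u]$ be the largest number $2^{-j}\le u$. We fix $d,p\ge1$, $L\ge2$, $\alpha_0,\beta_0>0$ and an integer $k\ge\max(\alpha_0,\beta_0)$.

The Hölder norm of order $\alpha$ bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder seminorm, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones. The class $\mathcal H(\alpha,\beta,L)$ consists of the functions $\mu$ for which every $\mu(\cdot,z)$ has norm at most $L$ of order $\alpha$, and every $\mu(x,\cdot)$ has norm at most $L$ of order $\beta$.

### 2.1 Assumptions

**A-AS** (Asymptotic Scenario) $T\to\infty$ and $1\le n\le T^L$.

**A-RD** (Random Design) The density of $Z_t$ on $[0,1]^p$ takes values in $[1/L,L]$. Given $Z_t$, the points $X_{1t},\dots,X_{nt}$ are iid, with a density on $[0,1]^d$ that takes values in $[1/L,L]$.

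**A-WD** (Weak Dependence) The sequence $(Z_t,X_{1t},\dots,X_{nt},e_t)_t$ is strictly stationary and absolutely regular, with coefficient at most $Le^{-u/L}$ at lag $u$.

**A-ER** (Errors) For every block of consecutive days with design $\mathcal D$, there are $\mathcal D$-measurable positive semidefinite matrices $\Gamma_t$, with diagonal entries at most $L$, such that for all $v_t\in\mathbb R^n$

$$\mathbb E\Big[\exp\Big(\sum_t v_t^\top e_t\Big)\Big|\mathcal D\Big]\le\exp\Big(\tfrac12\sum_t v_t^\top\Gamma_tv_t\Big).$$

**A-SM** (Smoothness) $\mu\in\mathcal H_0=\mathcal H(\alpha_0,\beta_0,L)$.

*Remark on assumption A-ER:* The correlation within a day is unrestricted. For $L$ large enough, the assumption holds for conditionally centered Gaussian errors with bounded variances and summable maximal correlations between days.

Let $\mathcal P$ be the set of laws satisfying these assumptions. A *band* consists of data-dependent centers $\hat f_z\in L^2([0,1]^d)$ and radii $\hat R(z)$. It *covers* $\mu$ if

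$$\|\hat f_z-\mu_z\|\le\hat R(z)\quad\text{for all }z\in[0,1]^p.$$

It is *honest at level* $1-\tau$ over a set of laws if, for all large $T$, it covers $\mu$ with probability at least $1-\tau$ under each of them.

Our results involve three rates:

$$r(\alpha,\beta)=\Big(\frac1{Tn}\Big)^{\frac1{2+d/\alpha+p/\beta}}+\Big(\frac\ell T\Big)^{\frac1{2+p/\beta}},$$

$$\omega=\Big(\frac\ell T\Big)^{\frac1{2+p/\beta_0}},\qquad
\rho=\Big(\frac{\sqrt\ell}{Tn}\Big)^{\frac1{2+d/(2\alpha_0)+p/\beta_0}}+\omega .$$

### 2.2 Estimators and bands

Split the days into three consecutive blocks, numbered $0,1,2$. Each has length at least $T/4$, and they are separated by gaps of $\lceil\ell^2\rceil$ days.

For dyadic bandwidths $g,h$, partition $[0,1]^d$ into cubes $A$ of side $g$, and $[0,1]^p$ into cubes $B$ of side $h$. On each cell $A\times B$, fit a polynomial of degree less than $k$ in each coordinate by least squares. Take the solution of minimal norm if there are several. The fit from block $a$ is denoted by $\hat\mu^{(a)}_{g,h}$.

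A *candidate family* $(f_j)$ is any collection of at most $T^L$ estimators of $\mu$ that are computed from block 0 and have bounded realizations. Local linear estimators on a grid of bandwidth pairs are an example. The *default family* consists of the fits $\hat\mu^{(0)}_{g,h}$ with $g^{-d},h^{-p}\le T^{L+1}$.

Let $\mathcal Z$ be the grid of centers of the dyadic cubes of side $[T^{-1/\min(\beta_0,1)}]$ in $[0,1]^p$.

For $\alpha_0>d/4$ the band is defined as follows. Let $\tilde\mu^{(1)},\tilde\mu^{(2)}$ be the pilot fits from blocks 1 and 2 with

$$g=[\rho^{1/\alpha_0}],\qquad h=[\rho^{1/\beta_0}]. \tag{3}$$

For $z\in\mathcal Z$, estimate the squared error of candidate $j$ by

$$Q_j(z)=\big\langle\tilde\mu^{(1)}_z-f_{j,z},\ \tilde\mu^{(2)}_z-f_{j,z}\big\rangle .$$

Let $\hat\jmath=\hat\jmath(z)$ minimize this quantity, and put

$$\hat f_z=f_{\hat\jmath,z},\qquad \hat R(z)=Q_{\hat\jmath}(z)_+^{1/2}+C_0\rho, \tag{4}$$

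where $C_0$ is a sufficiently large constant. Both are extended as constants in $z$ over the grid cubes. For $\alpha_0\le d/4$ the pilot cells may be mostly empty, and we use the modification in Section S.3.

## 3 Main Results

Put $\bar\rho=\rho$ if $\alpha_0>d/4$, and $\bar\rho=\rho\,\ell^{3/2}$ otherwise.

**Theorem 3.1** *Let the candidates include the default family. There is a constant $C=C(d,p,k,L,\alpha_0,\beta_0)$ such that, for all large $T$ and every law in $\mathcal P$, the following statements hold together with probability at least $1-1/T$.*

*(i) The band covers $\mu$.*

*(ii) Let $(\alpha,\beta)\in[\alpha_0,k]\times[\beta_0,k]$, and let $V$ be a dyadic cube of side at least $1/\ell$. If $\mu$ satisfies the conditions of $\mathcal H(\alpha,\beta,L)$ on $[0,1]^d\times V$, then*

$$\sup_{z\in V}\hat R(z)\le C\,\{r(\alpha,\beta)+\bar\rho\}.$$

*(iii) If $\alpha_0>d/4$, then $\hat R(z)\le\min_j\|f_{j,z}-\mu_z\|+C\rho$ for all $z\in\mathcal Z$.*

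Part (ii) is local, so roughness at one temperature does not widen the band elsewhere. Part (iii) has leading constant one. Wherever the error of the best candidate is of larger order than $\rho$, the radius is asymptotically equal to that error.

For the lower bound, call *Gaussian model* a model with iid days, uniform design and $\epsilon_{it}\sim N(0,1)$, in which $P_t^c$ is a centered Gaussian process in $x$, all components being independent. Its covariance $\gamma$ is fixed and satisfies $\gamma(x,x)\le1$. We require that $\gamma(x,x')-\psi(x)\psi(x')$ is positive semidefinite for some $\psi\ne0$ with finite Hölder norm of order $\alpha_0$. A standard normal random intercept qualifies. So does every continuous $\gamma$ with $\gamma(x,x)\le1$ that has an $\alpha_0$-smooth eigenfunction with positive eigenvalue.

**Theorem 3.2** *Fix $\tau\in(0,1/3)$, $\alpha\ge\alpha_0$ and $\beta\ge\beta_0$.*

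*(i) There is $c>0$ such that every band that is honest at level $1-\tau$ over $\mathcal P$ satisfies, for all large $T$,*

$$\sup_{\mathbb P\in\mathcal P:\ \mu\in\mathcal H(\alpha,\beta,L)}\mathbb P\Big(\sup_z\hat R(z)\ge c\,\{r(\alpha,\beta)+\rho\}\Big)\ge1-3\tau .$$

*(ii) If $\alpha_0>d/4$, this remains true when $\mathcal P$ is replaced by any one Gaussian model in which only $\mu\in\mathcal H_0$ is unknown. In that model, $\mathbb P_\mu(\sup_z\hat R(z)\ge c\rho)\ge1-3\tau$ at every $\mu\in\mathcal H(\alpha_0,\beta_0,L/2)$.*

Thus $r(\alpha,\beta)+\rho$ is the optimal radius, logarithms included, when $\alpha_0>d/4$. Knowing the design and the covariance would not improve its order. For $\alpha_0\le d/4$ the bounds differ by at most the factor $\ell^{3/2}$.

### 3.1 The adaptation frontier

If $(\alpha,\beta)$ is known, the optimal radius is $r(\alpha,\beta)$. The upper bound is (S.8) below, and the lower bound is Theorem 3.2(i) with $(\alpha_0,\beta_0)=(\alpha,\beta)$. We therefore say that a band *adapts to* $(\alpha,\beta)$ if $\sup_z\hat R(z)=O_p(r(\alpha,\beta))$, uniformly over the laws in $\mathcal P$ with $\mu\in\mathcal H(\alpha,\beta,L)$.

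For $n\asymp T^\theta$, the two terms of $r(\alpha_0,\beta_0)$ exchange dominance at

$$\theta^*=\frac{d/\alpha_0}{2+p/\beta_0}.$$

**Corollary 3.3** *Let $n\asymp T^\theta$ with $0\le\theta<L$, and let $\tau\in(0,1/3)$, $\alpha\in[\alpha_0,k]$ and $\beta\in(\beta_0,k]$. A band that is honest at level $1-\tau$ over $\mathcal P$ and adapts to $(\alpha,\beta)$ exists if and only if (2) holds. A single band adapts to all such pairs. For $k>\beta_0$, such pairs exist if and only if $\theta<\theta^*$.*

Table 1 specializes this to the dimensions and smoothness considered by Liebl (2016).

| Sampling | $r(2,2)$ | $\rho$ | Adaptation to $\alpha=\beta>2$ |
|---|---|---|---|
| $0\le\theta<1/10$ | $(Tn)^{-1/3}$ | $(\sqrt\ell/(Tn))^{4/11}$ | iff $\beta<8/3$ |
| $1/10\le\theta<1/5$ | $(Tn)^{-1/3}$ | $(\ell/T)^{2/5}$ | iff $\beta<4/(1+5\theta)$ |
| $\theta\ge1/5$ | $(\ell/T)^{2/5}$ | $(\ell/T)^{2/5}$ | never |

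Table 1: Orders of magnitude for $d=p=1$ and $\alpha_0=\beta_0=2$.

The range of adaptation need not be bounded. Take $d=p=1$, $\alpha=\alpha_0=1$ and $\beta_0=2$. For $\theta\le1/5$, condition (2) reads $1+1/\beta>1$. An honest band then adapts to every smoothness $\beta\in(2,k]$ in the covariate, however large $k$ is chosen.

### 3.2 Local bandwidth selection

Choosing a good candidate is easier than certifying its error. Let $\check\mu$ be the fit from block 1 with $g=[\omega^{1/\alpha_0}]$ and $h=[\omega^{1/\beta_0}]$. At each $z\in\mathcal Z$, let $\check\jmath(z)$ minimize $\|f_{j,z}-\check\mu_z\|$.

**Theorem 3.4** *Let $\alpha_0>d/2$. There are constants $C,c>0$ such that the following holds for all large $T$.*

*(i) For every candidate family and every law in $\mathcal P$, with probability at least $1-1/T$,*

$$\|f_{\check\jmath(z),z}-\mu_z\|\le\min_j\|f_{j,z}-\mu_z\|+C\omega\quad\text{for all }z\in\mathcal Z .$$

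*(ii) Take the default family and the Gaussian model with a standard normal random intercept. Every estimator $\hat f$ based on all the data satisfies*

$$\inf_{\mu\in\mathcal H_0}\mathbb P_\mu\Big(\|\hat f_z-\mu_z\|\le\min_j\|f_{j,z}-\mu_z\|+c\omega\ \text{ for all }z\in\mathcal Z\Big)\le\frac23 .$$

The optimal regret is therefore of order $\omega$, whatever the value of $n$. For $n\asymp T^\theta$, it is negligible relative to $r(\alpha_0,\beta_0)$ exactly when $\theta<\theta^*$.

### 3.3 Discussion of the three rates

Put $J=g^{-d}$ and $m=Th^p$. At a fixed $z$, the noise of a fit is a sub-Gaussian element of $L^2$. Let $\Omega$ be the operator that bounds its covariance, and let $\Omega'$ be that of an independent fit. Lemma S.2 shows that

$$\operatorname{tr}\Omega\lesssim\frac{1+J/n}m,\qquad \{\operatorname{tr}(\Omega\Omega')\}^{1/2}\lesssim\frac{1+\sqrt J/n}m,\qquad \|\Omega\|_{\rm op}\lesssim\frac1m .$$

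These quantities govern estimation, inference and selection, respectively. The first is the sum of Liebl's two variance terms.

The term $J/(mn)$ is spread over $J$ directions, so it largely averages out of an inner product. This permits a pilot that undersmooths in both $x$ and $z$, and thereby exposes the bias of the candidates. The term $1/m$ may lie in a single direction, and it enters all three quantities. Once it dominates, the advantage is gone.

Additional measurements never increase the optimal radius. They only close the gap between $\rho$ and the worst-case estimation rate.

## 4 Application to the comparison of two periods

Liebl (2016) compares the mean price curves before and after Germany's nuclear phaseout. We record what our results imply for such comparisons, without reanalyzing the data.

**Corollary 4.1** *Let $\alpha_0>d/4$. Consider two independent samples of $T$ days with laws in $\mathcal P$ and means $\mu$ and $\mu'$. There is an estimator $\hat D$ such that, for large $T$ and with probability at least $1-1/T$,*

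$$\sup_z\big|\hat D(z)-\|\mu_z-\mu'_z\|\big|\le C\rho .$$

*In any Gaussian model, for small $c>0$ and large $T$, every test of $\mu=\mu'$ against $\sup_z\|\mu_z-\mu'_z\|\ge c\rho$ has maximal error probabilities summing to at least $1/2$.*

For $\theta<\theta^*$, the size of a shift can thus be measured at a polynomially faster rate than the curves themselves. For this task the data become dense at $\theta^*/2$, which is $1/10$ in Table 1.

## 5 Conclusion

Under the assumptions of Section 2.1, the sparse-to-dense threshold is also the boundary of honest adaptive inference in the covariate. For $\alpha_0>d/2$ it is likewise the boundary of local bandwidth selection with negligible regret.

Our bands use the $L^2$ norm along the curve, and we make no adaptivity claim for intervals at a single point $(x,z)$. They require $\alpha_0$, $\beta_0$ and $L$, and their constants have not been calibrated for practice. The covariance function, covariate-dependent domains and the logarithmic gap for $\alpha_0\le d/4$ are not settled here.

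## Supplement: Proofs

Throughout, $T$ is large. The constants $c,C$ and those implicit in $\lesssim$ do not depend on $T$, on $n$ or on the law in $\mathcal P$.

### S.1 Auxiliary results

We use three published facts.

**(F1)** If $N$ groups of consecutive days are separated by lags of at least $q$, their joint law is within total variation distance $NLe^{-q/L}$ of the product of their laws (Yu, 1994). We therefore treat the three blocks as independent, at a cost $O(e^{-c\ell^2})$.

**(F2)** Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$. The matrix Chernoff bounds (Tropp, 2012), with Laplace parameter $1/R$, give with probability at least $1-2De^{-y}$

$$\tfrac12\lambda_{\min}(\mathbb ES)-Ry\le\lambda_{\min}(S),\qquad\lambda_{\max}(S)\le2\lambda_{\max}(\mathbb ES)+Ry .$$

**(F3)** Say that a random vector $\zeta$ has *proxy* $\Omega$ if $\mathbb E e^{\langle v,\zeta\rangle}\le e^{\langle v,\Omega v\rangle/2}$ for all $v$. Then $\|\zeta\|^2\le2\operatorname{tr}\Omega+3y\|\Omega\|_{\rm op}$ with probability at least $1-e^{-y}$ (Hsu et al., 2012).

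Now let $S$ be the sum over a block of a fixed function of each day's design, whose values are positive semidefinite matrices of fixed dimension and norm at most $R$. Split the block into $\lceil\ell^2\rceil$ interleaved subsequences. Apply (F1), and (F2) with $y=\ell^2$, to each of them. By stationarity, outside an event of probability $O(e^{-c\ell^2})$,

$$\tfrac12\lambda_{\min}(\mathbb ES)-2R\ell^4\le\lambda_{\min}(S),\qquad\lambda_{\max}(S)\le2\lambda_{\max}(\mathbb ES)+2R\ell^4. \tag{S.1}$$

Recall that $J=g^{-d}$ and $m=Th^p$. Call $(g,h)$ *admissible* if $m\ge T^\kappa$ and $mn/J\ge T^\kappa$, where $\kappa>0$ is small and fixed.

Let $N_{tA}$ be the number of points of day $t$ in $A$, and let $N_t=(N_{tA})_A$. For a given block put

$$N_{AB}=\sum_{t:Z_t\in B}N_{tA},\qquad M_B=\sum_{t:Z_t\in B}N_tN_t^\top .$$

Let $\varphi$ be a basis of the fitted polynomials on $A\times B$ that is orthonormal for the uniform distribution and contains the constant 1. Then $|\varphi|\le C$. Let $G_{AB}$ be the sum of $\varphi\varphi^\top$ over the observations in the cell.

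**Lemma S.1** *For admissible $(g,h)$, outside an event of probability $O(e^{-c\ell^2})$, the following holds for all $A,B$.*

*(a) The eigenvalues of $G_{AB}$ lie in $[c\,mn/J,\ C\,mn/J]$, and $N_{AB}\le Cmn/J$.*

*(b) $\operatorname{tr}M_B\le Cm(n+n^2/J)$ and $\|M_B\|_{\rm op}\le Cmn^2/J$.*

*(c) For two independent blocks, possibly with different laws, $\operatorname{tr}(M_BM_B')\le Cm^2(n^2/J+n^4/J^2)$.*

*Proof.* By A-RD,

$$\mathbb E(N_{tA}N_{tA'}\mid Z_t)\le L^2n^2/J^2+1_{\{A=A'\}}Ln/J. \tag{S.2}$$

By the scalar case of (F2), $\max_AN_{tA}\le\nu:=2Ln/J+\ell^2$ except with probability $2Je^{-\ell^2}$. We apply (S.1) to summands that are set to zero when this bound fails. Since $n$ and $J$ are polynomial in $T$, this changes the expectations in (a) by $o(1)$ and can only decrease those in (b) and (c). It changes the sums with probability $O(e^{-c\ell^2})$. The number of cells is also polynomial in $T$, which permits a union bound.

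(a) The eigenvalues of $\mathbb EG_{AB}$ are of order $mn/J$, and $R\lesssim\nu$. Admissibility gives $\nu\ell^4=o(mn/J)$, so (S.1) applies. The count $N_{AB}$ is a diagonal entry of $G_{AB}$.

(b) By (S.2), the trace has mean at most $Cm(n+n^2/J)$. Here $R=n\nu$, and $R\ell^4$ is of smaller order than this bound. For the operator norm, Cauchy–Schwarz gives $v^\top M_Bv\le n\sum_AN_{AB}v_A^2$, and (a) applies.

(c) Condition on the first block, and assume (a) and (b) for it. Then $\mathbf 1^\top M_B\mathbf 1=n\sum_AN_{AB}\lesssim mn^2$. We have

$$\operatorname{tr}(M_BM'_B)=\sum_s1_{\{Z_s\in B\}}N_s^\top M_BN_s,$$

where $s$ runs over the second block. The entries of $M_B$ are nonnegative, so (S.2) bounds the conditional mean by

$$Cm\Big(\frac nJ\operatorname{tr}M_B+\frac{n^2}{J^2}\mathbf 1^\top M_B\mathbf 1\Big)\lesssim m^2\Big(\frac{n^2}J+\frac{n^4}{J^2}\Big).$$

Each truncated summand is at most $R=n\nu\|M_B\|_{\rm op}\lesssim\nu mn^3/J$. Since $\nu\ell^4=o(mn/J)$, we get $R\ell^4=o(m^2n^4/J^2)$. Now apply (S.1). ∎

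For a fit $\hat\mu$ write $\hat\mu_z-\mu_z=b_z+\zeta_z$, where $\zeta$ is the fit applied to the errors. The bias $b$ depends only on $\mu$ and the design.

**Lemma S.2** *Condition on designs satisfying Lemma S.1, and fix $B$.*

*(a) $\sup_{z\in B}\|b_z\|$ is at most $C$ times the largest error of best uniform polynomial approximation of $\mu$ on the cells $A\times B$. It is at most $C(g^\alpha+h^\beta)$ if $\mu$ satisfies the conditions of $\mathcal H(\alpha,\beta,L)$ on $[0,1]^d\times B$, with $\alpha,\beta\le k$.*

*(b) For $z\in B$, $y\ge1$ and fixed $v\in L^2$, each of the following holds with probability at least $1-Ce^{-y}$:*

$$|\langle v,\zeta_z\rangle|\le C\|v\|\sqrt{y/m}, \tag{S.3}$$

$$\sup_{z'\in B}\|\zeta_{z'}\|^2\le C(y+J/n)/m, \tag{S.4}$$

$$|\langle\zeta_z,\zeta'_z\rangle|\le C(y+\sqrt{yJ}/n)/m. \tag{S.5}$$

*In (S.5), $\zeta'$ comes from an independent block.*

*Proof.* On $A\times B$ the fit is $\sum w_{it}(x,z)Y_{it}$, summed over the observations in that cell, with

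$$w_{it}(x,z)=\varphi(x,z)^\top G_{AB}^{-1}\varphi(X_{it},Z_t).$$

Lemma S.1(a) gives $|w_{it}|\le CJ/(mn)$ and $\sum|w_{it}|\le C$. The weights reproduce polynomials, which proves the first claim in (a).

For the second claim, let $I_X$ and $I_Z$ be tensor Lagrange interpolation on $A$ and $B$, with $k$ equispaced nodes per coordinate. Both operators are bounded in the uniform norm. Apply Taylor's theorem to the two terms of

$$\mu-I_XI_Z\mu=(\mu-I_X\mu)+I_X(\mu-I_Z\mu).$$

For (b), the coefficient of $e_{it}$ in $\langle v,\zeta_z\rangle$ is $\int_Av\,w_{it}\,dx$, where $A\ni X_{it}$. Its modulus is at most $C\sqrt J\,\|v1_A\|/(mn)$. All entries of $\Gamma_t$ are bounded by $L$. By A-ER, $\zeta_z$ therefore has a proxy $\Omega$ with

$$|\langle v,\Omega v'\rangle|\le\frac{CJ}{m^2n^2}\sum_{A,A'}(M_B)_{AA'}\,\|v1_A\|\,\|v'1_{A'}\| .$$

This operator acts on the piecewise polynomials in $x$, which have an orthonormal basis with $k^d$ functions on each $A$. Lemma S.1(b),(c) now gives

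$$\|\Omega\|_{\rm op}\lesssim\frac1m,\qquad\operatorname{tr}\Omega\lesssim\frac{1+J/n}m,\qquad\operatorname{tr}(\Omega\Omega')\lesssim\frac{1+J/n^2}{m^2}. \tag{S.6}$$

The first bound yields (S.3). Fact (F3) yields (S.4) at the $k^p$ interpolation nodes of $B$. It extends to all of $B$ because $\zeta_z$ is a polynomial in $z$.

Given $\zeta'_z$, we have $|\langle\zeta_z,\zeta_z'\rangle|\le\sqrt{2y}\,\|\Omega^{1/2}\zeta'_z\|$ with probability at least $1-2e^{-y}$. The vector $\Omega^{1/2}\zeta_z'$ has proxy $\Omega^{1/2}\Omega'\Omega^{1/2}$. By (F3) and (S.6), its squared norm is at most $C(y+J/n^2)/m^2$ with probability at least $1-e^{-y}$. This proves (S.5). ∎

We also use the following implication for $D\ge0$ and $\varepsilon>0$:

$$|Q-D^2|\le C(\varepsilon D+\varepsilon^2)\quad\Longrightarrow\quad|Q_+^{1/2}-D|\le C'\varepsilon. \tag{S.7}$$

If $D\ge\varepsilon$, divide by $D$. Otherwise both $D$ and $Q_+^{1/2}$ are $O(\varepsilon)$.

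Unless stated otherwise, we take $y=K\ell$. The constant $K$ is large enough for union bounds over the polynomially many cubes, grid points and pairs of candidates.

### S.2 Proof of Theorem 3.1 for $\alpha_0>d/4$

*Step 1: a good candidate.* This step holds for every $\alpha_0>0$. Put $r=r(\alpha,\beta)$, $g=[r^{1/\alpha}]$ and $h=[r^{1/\beta}]$. The definition of $r$ gives $m\gtrsim\ell r^{-2}$ and $mn/J\gtrsim r^{-2}$. Since $r\le T^{-c}$ uniformly in $(\alpha,\beta)$, the pair is admissible and belongs to the default family.

Apply (S.4) to all admissible members of that family simultaneously. Since $h<1/\ell$, the cube $V$ is a union of cubes $B$. Lemma S.2 gives

$$\sup_{z\in V}\|\hat\mu^{(0)}_{g,h}(\cdot,z)-\mu_z\|\le Cr(\alpha,\beta). \tag{S.8}$$

*Step 2: the pilots.* For the bandwidths (3), the definition of $\rho$ gives, for every $\alpha_0>0$,

$$g^{\alpha_0}+h^{\beta_0}\lesssim\rho,\qquad\frac\ell m+\frac{\sqrt{\ell J}}{mn}\lesssim\rho^2. \tag{S.9}$$

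Hence $m\gtrsim\rho^{-2}$ and $mn/J\gtrsim\rho^{-2}J^{-1/2}\asymp\rho^{-2+d/(2\alpha_0)}$. The pair is admissible because $\alpha_0>d/4$.

*Step 3: estimating the error.* Condition on block 0 and on the designs of blocks 1 and 2. Put $\Delta=\mu_z-f_{j,z}$ and $\delta^{(a)}=b_z^{(a)}+\zeta_z^{(a)}$. Then

$$Q_j(z)-\|\Delta\|^2=\langle\Delta,\delta^{(1)}+\delta^{(2)}\rangle+\langle\delta^{(1)},\delta^{(2)}\rangle .$$

By Lemma S.2(a), (S.3) and (S.9), the first term is at most $C\rho\|\Delta\|$ in modulus.

The second term expands into four products, each of which is $O(\rho^2)$. For the product of the biases use Lemma S.2(a). For the two mixed products use (S.3), since the biases are fixed by the conditioning. For the product of the noise terms use (S.5). By (S.7),

$$\max_j\max_{z\in\mathcal Z}\big|Q_j(z)_+^{1/2}-\|f_{j,z}-\mu_z\|\big|\le C_1\rho. \tag{S.10}$$

Within a grid cube, $\mu_z$ varies by at most $C/T\le\rho$ in norm. Taking $C_0=C_1+1$ in (4) gives (i). The minimality of $\hat\jmath$ and (S.10) give (iii). Finally, (iii) and (S.8) give (ii). ∎

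### S.3 Proof of Theorem 3.1 for $\alpha_0\le d/4$

Keep the partition (3) and fix $B$. On $[0,1]^d\times B$ use the norm $\|u\|_B^2=h^{-p}\int_B\|u_z\|^2dz$. Let $\mathcal S$ be the space of piecewise polynomials on the cells $A\times B$. Let $\phi$ be the vector of an orthonormal basis of $\mathcal S$ whose elements each live on one cell and are bounded by $C\sqrt J$.

Equivalence of norms for polynomials in $z$ gives $\sup_{z\in B}\|s_z\|\le C\|s\|_B$ for $s\in\mathcal S$. By the interpolation argument in Lemma S.2, there is $\mu^\circ\in\mathcal S$ with $|\mu-\mu^\circ|\le C\rho\le1$.

Replace each candidate by its projection $\bar f_j$ onto the convex set $\{s\in\mathcal S:|s|\le L+1\}$. This set contains $\mu^\circ$, so

$$\|\bar f_j-\mu^\circ\|_B\le\|f_j-\mu\|_B+C\rho. \tag{S.11}$$

Keep every $\lceil\ell^2\rceil$-th day of blocks 1 and 2. By (F1), these days may be treated as iid and independent of block 0, on which we condition. Divide them into $\lceil K\ell\rceil$ pairs of groups, with $T'\asymp T/\ell^3$ days in each group. Put $m'=T'h^p$, and for one group define

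$$U_j=\frac1{m'n}\sum_{t:Z_t\in B}\sum_i\{Y_{it}-\bar f_j(X_{it},Z_t)\}\,\phi(X_{it},Z_t).$$

Its mean is the coefficient vector of the projection of $f_{XZ}\cdot(\mu-\bar f_j)$ onto $\mathcal S$. Here $f_{XZ}$ is the joint design density, which lies in $[L^{-2},L^2]$. Testing this projection against $\mu^\circ-\bar f_j\in\mathcal S$ gives the first of the inequalities

$$L^{-2}\|\mu^\circ-\bar f_j\|_B-C\rho\le|\mathbb EU_j|\le L^2\|\mu^\circ-\bar f_j\|_B+C\rho. \tag{S.12}$$

The second holds because a projection is a contraction.

The residuals $Y_{it}-\bar f_j(X_{it},Z_t)$ have bounded conditional second moments. Let $\Psi$ be the second-moment matrix of one day's contribution to $U_j$, multiplied by $T'$. Then $\operatorname{Cov}(U_j)\preceq\Psi$. By (S.2), the entries of $\Psi$ belonging to cubes $A,A'$ are bounded in modulus by

$$\frac C{m'}\Big(\frac1J+\frac{1_{\{A=A'\}}}n\Big).$$

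Bounding the row sums and the sum of squared entries, and using (S.9), we obtain

$$\|\Psi\|_{\rm op}\lesssim1/m'\lesssim\bar\rho^2,\qquad\operatorname{tr}\Psi^2\lesssim(1+J/n^2)/m'^2\lesssim\bar\rho^4 .$$

For the two groups of a pair, the product $U_j^\top U_j'$ thus has mean $|\mathbb EU_j|^2$ and variance at most $C(\bar\rho^2|\mathbb EU_j|^2+\bar\rho^4)$. By Chebyshev's inequality and (S.7), $(U_j^\top U'_j)_+^{1/2}$ is within $C\bar\rho$ of $|\mathbb EU_j|$ with probability at least $3/4$.

Let $D_j$ be the median of these square roots over the pairs. By Hoeffding's inequality, $D_j$ satisfies the same bound except with probability $e^{-K\ell/8}$. For large $K$, the bound therefore holds for all $j$ and $B$ simultaneously.

On $B$, choose $\hat\jmath$ to minimize $D_j$, and put $\hat f=\bar f_{\hat\jmath}$ and $\hat R=C_0(D_{\hat\jmath}+\bar\rho)$. The first inequality in (S.12) gives

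$$\sup_{z\in B}\|\hat f_z-\mu_z\|\le C\|\bar f_{\hat\jmath}-\mu^\circ\|_B+C\rho\le C(D_{\hat\jmath}+\bar\rho).$$

This proves (i) for large $C_0$. The second inequality in (S.12), together with (S.11) and (S.8), proves (ii). ∎

### S.4 Proof of Theorem 3.2

**Lemma S.3** *Let $h^p\le T^{-\kappa}$ and $0<\eta<1$. Let $\mathbb P_0$ and $\mathbb P_B$, one for each cube $B$, have the same design law, and put $\Lambda_B=d\mathbb P_B/d\mathbb P_0$. Suppose that, given the design, the $\Lambda_B$ are independent under $\mathbb P_0$ and have second moments at most $e^{W_B}$, where $W_B\ge0$ and $\mathbb EW_B\le\eta\kappa\ell/2$. Then*

$$\mathrm{TV}\Big(\mathbb P_0,\ h^p\sum_B\mathbb P_B\Big)\le\eta+T^{-\kappa/4}.$$

*Proof.* The distance equals $\frac12\mathbb E_0|h^p\sum_B(\Lambda_B-1)|$. By Markov's inequality, each cube has $W_B>\kappa\ell/2$ with probability at most $\eta$. Since $\mathbb E_0(|\Lambda_B-1|\mid\text{design})\le2$, these cubes contribute at most $\eta$. The normalized sum over the other cubes is conditionally centered, with variance at most $h^pT^{\kappa/2}\le T^{-\kappa/2}$. ∎

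All laws below have iid days and uniform design. Let $\chi_A$ and $\chi_B$ be rescaled copies of fixed smooth functions with values in $[0,1]$. They are supported inside $A$ and $B$, and equal one on the concentric cubes of half the side. The constant $c_1>0$ will be chosen small.

We give three constructions. In each, the bandwidths are those in (3), the perturbation $u$ belongs to $\mathcal H(\alpha_0,\beta_0,L/2)$, and $\sup_z\|u_z\|\ge c\,c_1\rho$.

*Construction 1: $\omega\ge\rho/2$.* In a Gaussian model, perturb $\mu$ by

$$u_B(x,z)=c_1\rho\,\psi(x)\chi_B(z).$$

Let $\boldsymbol\psi_t=(\psi(X_{it}))_i$. The conditional covariance matrix of $e_t$ dominates $\boldsymbol\psi_t\boldsymbol\psi_t^\top$, so $\boldsymbol\psi_t$ has Mahalanobis norm at most one. Hence we may take $W_B=c_1^2\rho^2\,\#\{t:Z_t\in B\}$. Its mean is $c_1^2\rho^2m\lesssim c_1^2\ell$, because $\rho\le2\omega$.

In the other two constructions $\omega<\rho/2$. The first term of $\rho$ then dominates, and

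$$\rho^4m^2n^2/J\lesssim\ell. \tag{S.13}$$

*Construction 2: $\omega<\rho/2$ and $\alpha_0>d/4$.* In a Gaussian model, let $\mathbb P_B$ be the mixture, over independent uniform signs $s_A$, of the laws with mean $\mu+u_{B,s}$, where

$$u_{B,s}(x,z)=c_1\rho\,\chi_B(z)\sum_As_A\chi_A(x). \tag{S.14}$$

Adding the independent curves $P_t^c$ cannot increase total variation, so we may omit them. Given the design, the second moment of $\Lambda_B$ is then

$$\prod_A\cosh\Big(c_1^2\rho^2\sum_{i,t}\chi_A^2(X_{it})\chi_B^2(Z_t)\Big)\le e^{W_B},\qquad W_B=\tfrac12c_1^4\rho^4\sum_AN_{AB}^2 .$$

Here $N_{AB}$ counts observations from all days. Since $m\ge1$ and $mn/J\ge1$, (S.2) gives $\mathbb EN_{AB}^2\lesssim(mn/J)^2$. By (S.13), $\mathbb EW_B\lesssim c_1^4\ell$.

*Construction 3: $\omega<\rho/2$, any $\alpha_0>0$.* Let $\epsilon_{it}\sim N(0,1)$. Under $\mathbb P_0$, take $\mu=0$ and

$$P_t^c(x,z)=c_1\rho\sum_{A,B}s_{tAB}\,\chi_A(x)\chi_B(z),$$

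with independent uniform signs $s_{tAB}$. Under the alternative $(B,s)$, delete the terms belonging to $B$ and take the mean (S.14). All these laws belong to $\mathcal P$. Let $\mathbb P_B$ be the mixture over $s$.

For a day with $Z_t\in B$, let $\mathbf Y_{tA}$ be the vector of its responses in $A$. Let $w_{tA}$ be the vector of the corresponding amplitudes $c_1\rho\chi_A(X_{it})\chi_B(Z_t)$. The likelihood ratio of the fixed sign $s_A$ against a random sign is $1+s_A\tanh(w_{tA}^\top\mathbf Y_{tA})$.

Given the design, these hyperbolic tangents are independent and centered under $\mathbb P_0$. Their variances satisfy

$$\sigma_{tA}^2\le\min\{1,\ |w_{tA}|^2+|w_{tA}|^4\}\le2c_1^2\rho^2N_{tA}.$$

The conditional second moment of $\Lambda_B$ is therefore

$$\prod_A\frac12\Big\{\prod_t(1+\sigma_{tA}^2)+\prod_t(1-\sigma_{tA}^2)\Big\}\le\exp\Big(\sum_A\sum_{t<t'}\sigma_{tA}^2\sigma_{t'A}^2\Big)=:e^{W_B},$$

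where $t,t'$ run over the days with covariate in $B$. The inequality holds because each factor is the sum of the even elementary symmetric polynomials $E_{2j}$ of nonnegative numbers, and $E_{2j}\le E_2^j/j!$. Independence of the days and (S.13) give

$$\mathbb EW_B\le2c_1^4\rho^4m^2n^2/J\lesssim c_1^4\ell .$$

*The bound $\rho$.* In each construction, different cubes $B$ involve different days. For small $c_1$, Lemma S.3 therefore applies with $\eta=\tau/2$, and the total variation distance is at most $\tau$.

Let $\mathcal E$ be the event that the band covers the null mean and $\sup_z\hat R(z)<c_2\rho$. For small $c_2$, the band covers none of the alternative means on $\mathcal E$. By honesty, $\mathcal E$ has probability at most $\tau$ under each alternative. Hence $\mathbb P_0(\mathcal E)\le2\tau$, and honesty at the null gives

$$\mathbb P_0\Big(\sup_z\hat R(z)<c_2\rho\Big)\le3\tau. \tag{S.15}$$

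Constructions 1 and 3 prove (S.15) at a law in $\mathcal P$ with mean zero. For $\alpha_0>d/4$, Constructions 1 and 2 prove it in every Gaussian model and at every $\mu\in\mathcal H(\alpha_0,\beta_0,L/2)$.

*The bound $r$.* Let $\varepsilon=(Tn)^{-1/(2+d/\alpha+p/\beta)}$, $g=[\varepsilon^{1/\alpha}]$ and $h=[\varepsilon^{1/\beta}]$. In a Gaussian model, fix one $B$ and take the means (S.14) with $\varepsilon$ in place of $\rho$. For small $c_1$ they lie in $\mathcal H(\alpha,\beta,L)\cap\mathcal H_0$.

The Varshamov–Gilbert lemma provides at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$ (Tsybakov, 2009, Ch. 2). At the center of $B$, their mean curves are $c\,c_1\varepsilon$-separated in $L^2$. The pairwise Kullback–Leibler divergences are at most $2c_1^2\varepsilon^2mn\lesssim c_1^2J$.

By Fano's inequality, any rule identifies the sign vector with average probability at most $Cc_1^2+8/J$. This is at most $\tau$ for small $c_1$ and large $T$. A covering band whose radius is below half the separation does identify it. So, at one of these means, $\mathbb P(\sup_z\hat R(z)<c_3\varepsilon)\le2\tau$.

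Finally, $r(\alpha,\beta)+\rho\le3\max(\varepsilon,\rho)$, because $\beta\ge\beta_0$. Use the last bound if $\varepsilon\ge\rho$, and (S.15) otherwise. This proves both parts. ∎

### S.5 Proofs of the remaining results

*Proof of Corollary 3.3.* Since $\beta>\beta_0$, the second term of $r(\alpha,\beta)$ is $o(\omega)$. Its first term exceeds both terms of $\rho$ by a positive power of $T$ exactly when

$$\frac{1+\theta}{2+d/\alpha+p/\beta}<\min\Big\{\frac{1+\theta}{2+d/(2\alpha_0)+p/\beta_0},\ \frac1{2+p/\beta_0}\Big\}.$$

This is equivalent to (2). In that case $\bar\rho=o(r(\alpha,\beta))$, and Theorem 3.1 applies.

Otherwise $r(\alpha,\beta)=o(\rho)$. In the case of equality this follows from the logarithms in $\rho$. Theorem 3.2(i) then excludes adaptation.

The supremum of the left side of (2) over the permitted pairs is $d/\alpha_0+p/\beta_0$. It exceeds the right side exactly when $\theta<\theta^*$. ∎

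*Proof of Theorem 3.4, part (i).* The bandwidths of $\check\mu$ give $m\asymp\ell\omega^{-2}$ and $mn/J\gtrsim\omega^{-2+d/\alpha_0}$. They are admissible because $\alpha_0>d/2$. Lemma S.2(a) and (S.3) give

$$|\langle f_{j,z}-f_{j',z},\check\mu_z-\mu_z\rangle|\le C\omega\|f_{j,z}-f_{j',z}\|$$

for all $j,j'$ and $z\in\mathcal Z$. Write $D_j=\|f_{j,z}-\mu_z\|$. The definition of $\check\jmath$ implies

$$D_{\check\jmath}^2-D_j^2\le2\langle f_{\check\jmath,z}-f_{j,z},\check\mu_z-\mu_z\rangle\le2C\omega(D_{\check\jmath}+D_j).$$

Hence $D_{\check\jmath}\le D_j+2C\omega$. ∎

*Proof of Theorem 3.4, part (ii).* Use Construction 1 with $\mu=0$, $\psi=1$, and $\omega$ in place of $\rho$ throughout. For small $c_1$, the total variation distance is at most $1/4$.

At $\mu=0$, the candidate with $g=h=1$ has error $O(\sqrt{\ell/T})=o(\omega)$ at all $z$, with probability tending to one, by (S.4).

At $\mu=u_B$, fix $z_B\in\mathcal Z$ with $\chi_B(z_B)=1$. The function $u_B$ is constant in $x$. Apply Lemma S.2 with $y=\log\ell$ to the candidate with bandwidths $1$ and $[T^{-1/(2\beta_0+p)}]$. With probability tending to one uniformly in $B$, its error at $z_B$ is

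$$O\big(\sqrt{\log\ell}\;T^{-\beta_0/(2\beta_0+p)}\big)=o(\omega).$$

Take $c=c_1/4$. Outside events of vanishing probability, the event in (ii) implies $\max_{z\in\mathcal Z}\|\hat f_z\|<c_1\omega/2$ at $\mu=0$, and the opposite strict inequality at each $u_B$. Its probability at zero and its average probability at the $u_B$ therefore sum to at most $5/4+o(1)$. The infimum in (ii) is thus at most $5/8+o(1)$, which is below $2/3$ for large $T$. ∎

*Proof of Corollary 4.1.* Form the pilots (3) in both samples. For $z\in\mathcal Z$ put

$$\hat D(z)=\big\langle\tilde\mu_z^{(1)}-\tilde\mu_z'^{(1)},\ \tilde\mu_z^{(2)}-\tilde\mu_z'^{(2)}\big\rangle_+^{1/2},$$

and extend it as a constant over each grid cube. Step 3 of Section S.2 applies with $\Delta=\mu_z-\mu'_z$. Each of the four products of noise terms involves two independent blocks, and is covered by (S.5). This proves the upper bound.

For the lower bound, put $\mu=0$ and apply Construction 1 or 2 to $\mu'$. For small $c_1$, Lemma S.3 makes the total variation distance between the null and the mixture of alternatives at most $1/2$. ∎
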